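# A Sharp Threshold for Strategic Classification with Externalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic classification with externalities, a learner releases a classifier and a cohort of $k$ interacting agents responds with a pure Nash equilibrium. Hossain, Micha, Chen and Procaccia gave sufficient conditions for learning in this model, and asked which conditions are necessary for learnability and robustness. We answer this for all smooth symmetric externalities under which each agent's own utility is strongly concave, when agents may differ in their marginal prices of manipulation. Three properties are equivalent: every bounded class of linear classifiers can be learned from a number of individuals independent of $k$; the risk is stable under small changes to the population; and the population's total cost of manipulation is strictly convex. The sign of one curvature constant governs the sample complexity. When it is positive, $\tilde O(1/\varepsilon^2)$ individuals suffice for all large $k$. When it is negative, even choosing between two classifiers takes $\Theta(k/\varepsilon^2)$ individuals. The lower bound holds for every externality of negative curvature, and follows from a theorem that each of them has a tipping point of width $O(1/\sqrt k)$.

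## 1 Introduction

People adapt to the classifiers that judge them [Hardt et al., 2016], and they rarely adapt in isolation. The risk of embellishing an application depends on what the other applicants claim. Hossain et al. [2024] model this by adding pairwise *externalities* to strategic classification. A classifier then induces a game among $k$ agents and is evaluated at the worst pure Nash equilibrium of that game. They prove PAC guarantees when the game has a strictly concave potential.

One training example in their analysis is an entire cohort of $k$ agents. Consider a university with a hundred thousand applicants a year and ten years of records. It has either a million examples or ten, depending on whether the unit of information is the individual or the cohort. Without externalities, the unit is the individual. With them, the answer is unclear, because a sampling fluctuation might move the whole cohort to a different equilibrium.

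It is also unclear whether concavity of the potential is a convenience of the analysis or a real boundary. Hossain et al. leave open what can be learned without it, and which conditions on the externality are necessary. We study three questions:

- For which externalities can a sample of bounded size train a classifier for arbitrarily large cohorts?
- For which externalities is the risk robust to a small change in the population?
- When these properties fail, how much data is needed?

### 1.1 Our Contributions

Section 2 defines the model. Section 3 introduces the *population cost* $\Psi$, the large-cohort limit of the cost part of the potential, and its least curvature $\kappa$. Our main structural result, Theorem 1, shows that every game with $\kappa<0$ has a tipping point. Shifting an $O(1/\sqrt k)$ fraction of a suitable population creates a new equilibrium, in which a constant fraction of the agents report substantially different features. The theorem concerns exact equilibria of the $k$-agent game, and requires no algebraic or genericity assumption on the externality.

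Section 4 derives the number of individuals needed to reach excess risk $\varepsilon$ in large cohorts (Theorems 2 and 3). Here $\omega_0$ is a suitable fixed classifier and $c_0>0$ is a constant.

| | Two classifiers $\{0,\omega_0\}$ | All classifiers of norm at most $r$ |
|---|---|---|
| $\kappa>0$ | $\Theta(1/\varepsilon^2)$ | $O(\log(1/\varepsilon)/\varepsilon^2)$ |
| $\kappa<0$ | $\Theta(k/\varepsilon^2)$ | at least $c_0k$, and at least $c_0k/\varepsilon^2$ for hinge loss |

In the worst case, then, a cohort is worth about $k$ examples on one side of the threshold and about one example on the other. Theorem 4 gives an exact characterization that includes the boundary $\kappa=0$: learnability from a bounded sample and robustness are each equivalent to strict convexity of $\Psi$.

Section 5 computes $\kappa$ for three externalities, and Section 6 discusses the limits of our assumptions.

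### 1.2 Related Work

The closest work is Hossain et al. [2024], whose model and objective we use. Their generalization bound counts cohorts, so the number of individuals it requires grows at least linearly in $k$, and they prove no lower bound. We remove this factor when $\kappa>0$ and show that it is unavoidable when $\kappa<0$.

Most of the theory of strategic learnability concerns agents who respond separately [Sundaram et al., 2023, Cohen et al., 2024, Filmus et al., 2026]. Cohort size plays no role there. Agents interact through a graph in Eilat et al. [2023]. They interact through a capacity constraint in Sahoo and Wager [2022], who give sufficient conditions for a unique mean-field equilibrium and estimate policy gradients under them. Menzel [2016] studies inference for structural parameters of large discrete games. Mahrous and Di Pietro [2026] study a phase transition in the different model of multi-agent performative prediction.

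Convexity of $\Psi$ is a form of displacement convexity [McCann, 1997]. Blanchet and Carlier [2016] use that notion to prove uniqueness of equilibrium, and Graber [2024] shows that it is also necessary for uniqueness at all time horizons in a class of potential mean field games. The equivalence of convexity and uniqueness within Theorem 4 is a static counterpart of these results. Our contribution is the equivalence with learnability and robustness, and the sharp dependence on $k$.

Tipping is familiar in particular models of social interaction [Granovetter, 1978, Brock and Durlauf, 2001]. To find it in every non-convex game, we use generic regularity and path following in the tradition of Debreu [1970] and Eaves and Scarf [1976], along with the normal map of Robinson [1992]. The statistical reductions use Le Cam's two-point method [Tsybakov, 2009].

## 2 Model

**Preliminaries:** Features and reports lie in $A=[0,1]^d$, and $e_1,\dots,e_d$ is the standard basis. The learner chooses $\omega$ from a nonempty class $\Omega\subseteq\mathbb B=\{\omega\in\mathbb R^d:\|\omega\|\le r\}$, where $r>0$. A report $a$ with label $y\in\{-1,1\}$ incurs loss $\ell(y\langle\omega,a\rangle)$. We assume that $\ell:\mathbb R\to\mathbb R$ is convex and differentiable at $0$, with $\vartheta:=-\ell'(0)>0$. These are the convex classification-calibrated losses [Bartlett et al., 2006], which include the hinge, logistic and squared losses.

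**Utility and Externality:** An agent's type is $z=(x,g,b,y)$. It consists of true features $x\in A$, a gain $g\in[0,1]$, a price vector $b\in[-B,B]^d$ and a label. In a cohort of $k\ge2$ agents with reports $a_1,\dots,a_k$, agent $i$ has utility

$$g_i\langle\omega,a_i\rangle-\langle b_i,a_i-x_i\rangle-c(x_i,a_i)-\frac1{k-1}\sum_{j\ne i}t(x_i,a_i,x_j,a_j).$$

The learner knows the cost $c$ and the externality $t$. The scaling by $k-1$ is the one used in the examples and experiments of Hossain et al. We call $h_i=g_i\omega-b_i$ the agent's *incentive*. Equilibria depend on the types and the classifier only through the pairs $(x_i,h_i)$.

Prices are a simple case of the type-dependent costs that Hossain et al. allow. Our positive results apply in particular when all prices are zero. A converse needs some such heterogeneity, since otherwise $t$ could be made non-convex at reports that nobody ever chooses.

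**Learning Problem:** For a cohort $Z=(z_1,\dots,z_k)$, let $\mathrm{NE}(Z,\omega)$ be the set of pure Nash equilibria (PNE). For a distribution $\mathcal D$ of types, define

$$L(\omega,Z)=\max_{a\in\mathrm{NE}(Z,\omega)}\frac1k\sum_{i=1}^k\ell(y_i\langle\omega,a_i\rangle),\qquad R_k(\omega,\mathcal D)=\mathbb E_{Z\sim\mathcal D^k}L(\omega,Z).$$

**Definition 1.** The sample complexity $N(\Omega,k,\varepsilon)$ is the least $N$ for which some learner has the following guarantee. For every $\mathcal D$, given $N$ independent types from $\mathcal D$, it returns with probability at least $2/3$ a classifier $\hat\omega\in\Omega$ satisfying $R_k(\hat\omega,\mathcal D)\le\inf_{\omega\in\Omega}R_k(\omega,\mathcal D)+\varepsilon$.

A training set of $n$ cohorts corresponds to $N=nk$.

**Definition 2.** The game is *learnable at scale* if $\limsup_{k\to\infty}N(\Omega,k,\varepsilon)<\infty$ for all $\Omega$ and all $\varepsilon>0$. It is *robust* if for every $\varepsilon>0$ there is $\delta>0$ such that
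$$|R_k(\omega,\mathcal D)-R_k(\omega,\mathcal D')|\le\varepsilon$$
whenever $\omega\in\mathbb B$, $k\ge1/\delta$ and the total variation distance $\mathrm{TV}(\mathcal D,\mathcal D')$ is at most $\delta$.

Constants may depend on $c,t,d,r,\ell$, but never on $k$, $\varepsilon$, $\delta$, $\Omega$ or $\mathcal D$.

## 3 Equilibrium Properties

We assume the following throughout.

1. The functions $c$ and $t$ are $C^3$ on neighborhoods of their domains.
2. The externality is symmetric: $t(x,a,x',a')=t(x',a',x,a)$.
3. For some $m>0$, the function $a\mapsto c(x,a)+t(x,a,x',a')$ is $m$-strongly convex for all $x,x',a'$.

Condition 3 concerns one agent's report at a time, and allows non-concave potentials and multiple equilibria. It holds for the quadratic costs and convex externalities of Hossain et al., and it guarantees that a PNE exists [Rosen, 1965].

Define the marginal cost
$$G(x,a,x',a')=\nabla_a\big[c(x,a)+t(x,a,x',a')\big].$$
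Let $\Lambda>0$ bound $\|G\|$ and the operator norms of $\partial_aG$ and $\partial_{a'}G$. Fix any price bound $B\ge\Lambda+r+1$. Writing $\mathcal N(a)$ for the outward normal cone of $A$ at $a$, a profile is a PNE exactly when

$$h_i-\frac1{k-1}\sum_{j\ne i}G(x_i,a_i,x_j,a_j)\in\mathcal N(a_i)\quad\text{for all }i.\tag{1}$$

For a distribution $\pi$ of features and reports, put $G_\pi(x,a)=\int G(x,a,x',a')\,d\pi(x',a')$. Let $\mathrm{BR}_\pi(x,h)$ be the unique $a$ with $h-G_\pi(x,a)\in\mathcal N(a)$. By Condition 3, it is continuous in $x$ and $(1/m)$-Lipschitz in $h$.

A *population* is a compactly supported distribution $\nu$ of pairs $(x,h)$. A *mean-field equilibrium* of $\nu$ is a distribution $\pi$ of $(x,h,a)$ with marginal $\nu$ such that $a=\mathrm{BR}_\pi(x,h)$ almost surely. A pair $(\mathcal D,\omega)$ induces a population, and the *loss* of one of its equilibria $\pi$ is $\mathbb E_{\mathcal D}\,\ell(y\langle\omega,\mathrm{BR}_\pi(x,g\omega-b)\rangle)$.

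**Lemma 1.**

(i) *In a PNE with empirical distribution $\pi$, every report $a_i$ is within $2\Lambda/(mk)$ of $\mathrm{BR}_\pi(x_i,h_i)$.*

(ii) *On a compact set, a weak limit of mean-field equilibria is a mean-field equilibrium. So is a weak limit of empirical distributions of PNE whose cohort sizes tend to infinity.*

(iii) *Suppose $\omega_n\to\omega$, the sizes of the cohorts $Z_n$ tend to infinity, and their empirical distributions converge to $\mathcal D$. Then every limit point of $L(\omega_n,Z_n)$ is the loss of a mean-field equilibrium for $(\mathcal D,\omega)$.*

*Proof.* The average in (1) differs from $G_\pi(x_i,a_i)$ by at most $2\Lambda/k$, which gives (i). If $\pi_n\to\pi$, then $G_{\pi_n}\to G_\pi$ uniformly, so $\mathrm{BR}_{\pi_n}\to\mathrm{BR}_\pi$ uniformly. Together with (i), this gives $\mathbb E_\pi\|a-\mathrm{BR}_\pi(x,h)\|=0$ in both cases of (ii). For (iii), pass to a subsequence on which the joint empirical distribution of types and worst-equilibrium reports converges, and apply (ii). ∎

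In particular, every population has a mean-field equilibrium.

**Definition 3.** For a random pair $(x,a)\in A^2$, the *population cost* is
$$\Psi(x,a)=\mathbb E\,c(x,a)+\tfrac12\mathbb E\,t(x,a,x',a'),$$
where primes denote an independent copy. We call $\Psi$ *strictly convex* if $\psi(s)=\Psi(x,(1-s)a^0+sa^1)$ is strictly convex on $[0,1]$ for every random triple $(x,a^0,a^1)$ with $\mathbb P(a^0\ne a^1)>0$. The *curvature* $\kappa$ is the infimum of
$$Q(x,a,v)=\mathbb E\big[v^\top\partial_aG(x,a,x',a')\,v+v^\top\partial_{a'}G(x,a,x',a')\,v'\big]$$
over finitely supported random triples $(x,a,v)\in A^2\times\mathbb R^d$ with $\mathbb E\|v\|^2=1$.

By approximation, $Q(x,a,v)\ge\kappa\,\mathbb E\|v\|^2$ for all bounded random triples.

The most general sufficient condition of Hossain et al. is strict convexity of $\sum_ic(x_i,a_i)+\frac1{k-1}\sum_{i<j}t(x_i,a_i,x_j,a_j)$. The Hessian form of this function, divided by $k$, differs from $Q$ at the empirical distribution by at most $(4\Lambda/k)\mathbb E\|v\|^2$. Thus $\kappa$ is the limit, as $k\to\infty$, of its least Hessian eigenvalue over all profiles.

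**Lemma 2.** *Let $(x,h^0,h^1,a^0,a^1)$ be bounded and random, and let $\pi^j$ be the law of $(x,a^j)$. If $h^j-G_{\pi^j}(x,a^j)\in\mathcal N(a^j)$ almost surely for $j=0,1$, then*
$$\mathbb E\langle h^1-h^0,a^1-a^0\rangle\ \ge\ \psi'(1)-\psi'(0)\ \ge\ \kappa\,\mathbb E\|a^1-a^0\|^2.$$

*Proof.* Let $a^s=(1-s)a^0+sa^1$, and let $\pi^s$ be the law of $(x,a^s)$. By symmetry of $t$, we have $\psi'(s)=\mathbb E\langle G_{\pi^s}(x,a^s),a^1-a^0\rangle$. The first inequality is therefore monotonicity of the normal cone. The second follows from $\psi''(s)=Q(x,a^s,a^1-a^0)$. ∎

We now turn to $\kappa<0$. For $l\le d$, let *anchor $l$* be the agent with features $e_l$ and incentive $(\Lambda+1)(2e_l-\mathbf 1)$. By (1), it reports $e_l$ whatever the others do.

**Theorem 1.** *Suppose $\kappa<0$. After renumbering the coordinates, there are groups $(x_j,h_j)_{j\le J}$ with $\|h_j\|\le\Lambda$, positive weights $p_j$ summing to one, a sign $\varsigma\in\{-1,1\}$, and numbers $\sigma\in(0,1)$, $\Delta\in(0,1]$ and $\lambda_0$ with the following property.*

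*Let $\nu_q$ give mass $qp_j$ to group $j$ and mass $(1-q)/d$ to each anchor. For every $\theta>0$ there is $M>0$ such that, for all large $k$, each of the following holds with probability at least $1-\theta$.*

(i) *In every PNE of a cohort drawn from $\nu_{\sigma-M/\sqrt k}$, each report $a$ from group 1 satisfies $\varsigma\langle e_1,a\rangle\le\lambda_0$.*

(ii) *In some PNE of a cohort drawn from $\nu_{\sigma+M/\sqrt k}$, each report $a$ from group 1 satisfies $\varsigma\langle e_1,a\rangle\ge\lambda_0+\Delta$.*

The proof is in Appendix A. Multiplicity of equilibria would not be enough on its own, since new equilibria could branch off continuously from old ones. We choose the incentives so that, as $q$ varies, the mean-field equilibria form a curve with no branch points. Such a curve can lose uniqueness only by folding. Its regularity also ensures that a perturbation of size $\zeta$ moves the fold by $O(\zeta)$, however degenerate the fold is. Sampling a cohort is a perturbation of size $O(1/\sqrt k)$.

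## 4 Learning and Generalization

When $\kappa>0$, the learner can treat its whole sample as one cohort and minimize that cohort's equilibrium loss. The sample may be much smaller than the cohorts on which the classifier is deployed.

**Theorem 2.** *Suppose $\kappa>0$. There is a constant $C$ such that the following holds for all $\Omega$, $\mathcal D$ and $\varepsilon,\delta\in(0,1/2)$. If*
$$k\ge\frac C{\varepsilon^2}\quad\text{and}\quad N\ge\frac C{\varepsilon^2}\Big(\min\Big\{\log|\Omega|,\ d\log\frac1\varepsilon\Big\}+\log\frac1\delta\Big),$$
*then with probability at least $1-\delta$ over $Z\sim\mathcal D^N$,*
$$\sup_{\omega\in\Omega}|L(\omega,Z)-R_k(\omega,\mathcal D)|\le\varepsilon.$$

The rate $1/\varepsilon^2$ is necessary already for the class $\{0,\rho e_1\}$ with $\rho>0$ small. If every agent is anchor 1, choosing between these classifiers amounts to testing the bias of a coin.

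When $\kappa<0$, no learner can avoid a factor of $k$.

**Theorem 3.** *Suppose $\kappa<0$. There are $\omega_0\in\mathbb B$ and constants $c_0,C,\varepsilon_0,k_0>0$ such that the following hold for all $k\ge k_0$ and $\varepsilon\le\varepsilon_0$.*

(a) *The class $\{0,\omega_0\}$ satisfies*
$$c_0\,k/\varepsilon^2\le N(\{0,\omega_0\},k,\varepsilon)\le C\,k/\varepsilon^2.$$
*More generally, $N(\Omega,k,\varepsilon)\le Ck\log(2|\Omega|)/\varepsilon^2$ for every finite class.*

(b) *There are $\mathcal D,\mathcal D'$ with $\mathrm{TV}(\mathcal D,\mathcal D')\le C/\sqrt k$ and $|R_k(\omega_0,\mathcal D)-R_k(\omega_0,\mathcal D')|\ge c_0$.*

(c) *The full class satisfies $N(\mathbb B,k,\varepsilon)\ge c_0k$. For the hinge loss, $N(\mathbb B,k,\varepsilon)\ge c_0k/\varepsilon^2$.*

*Parts (a) and (b) remain true if the gain is required to be any prescribed function $g(x)\in[0,1]$, such as $g\equiv1$.*

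The proofs are in Appendix B. For Theorem 3, we label the agents of Theorem 1 so that the new equilibrium raises the loss. We then use the anchors' labels to balance the risks, so that the best classifier changes across the tipping point. Locating that point to within $\varepsilon/\sqrt k$ takes on the order of $k/\varepsilon^2$ individuals.

### 4.1 An Exact Characterization

For the cost $\alpha\|a-x\|^2$, the curvature is $2\alpha$ plus a term depending only on $t$. Theorems 2 and 3 therefore cover all but at most one of the values of $\alpha$ satisfying Condition 3. The next result also decides the remaining case.

**Theorem 4.** *The following are equivalent.*

(a) *The population cost $\Psi$ is strictly convex.*

(b) *Every population has exactly one mean-field equilibrium.*

(c) *The game is learnable at scale.*

(d) *The game is robust.*

*If they fail, then some class of two classifiers has $N(\Omega,k,\varepsilon)\to\infty$ as $k\to\infty$, for a fixed $\varepsilon>0$.*

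The proof is in Appendix B. The additional case is a convex $\Psi$ with a flat direction. There, an arbitrarily small group of agents determines where the whole population settles along that direction.

## 5 Models of Externality

Take $c(x,a)=\alpha\|a-x\|^2$ with $\alpha>0$, let $\beta\ge0$, and write $u=a-x$ and $u'=a'-x'$. The first two models are those of Hossain et al. The proofs are in Appendix C.

*Proportional Externality:* Here $t=\beta\sum_lu_l^2(u'_l)^2$, so manipulating a feature is riskier when others manipulate it too.

**Proposition 1.** *For every $\beta\ge0$, Conditions 1–3 hold and $\kappa=2\alpha$.*

The earlier guarantee required $\beta<\alpha$. For large cohorts, no restriction on $\beta$ is needed.

*Congestion Externality:* Here $t=\beta\sum_l\exp(-(a_l-a'_l)^2)$, which penalizes similar reports.

**Proposition 2.** *For $\beta<\alpha$, Conditions 1–3 hold and $\kappa=2(\alpha-\beta)>0$.*

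For large cohorts, this extends the earlier range $\beta<\alpha/\sqrt2$.

*Cross-Audit Externality:* Let $d=2$ and $t=\beta\big(u_1^2(u'_2)^2+u_2^2(u'_1)^2\big)$. Agents who falsify different features expose one another, while agents who tell the same story do not.

**Proposition 3.** *For every $\beta\ge0$, Conditions 1–3 hold and $\kappa=2(\alpha-\beta)$.*

This externality differs from the proportional one only in which features are paired. Yet its sample complexity changes from bounded to at least linear in $k$ as $\beta$ crosses $\alpha$. Neither the magnitude of an externality nor its algebraic complexity determines whether it is learnable at scale.

## 6 Discussion

Within our class of games, a large-cohort form of the concavity assumption of Hossain et al. is necessary as well as sufficient. Learnability at scale and robustness turn out to be the same property.

The results have several limits. The lower bounds are worst-case over distributions, use heterogeneous prices, and concern the worst-equilibrium objective. The bound for the full ball in Theorem 3(c) uses agents with zero gain, so that the learner cannot steer the population away from the tipping point. We do not know whether it holds when all gains equal one. When $\kappa<0$, our matching upper bound is for finite classes only.

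Two extensions seem natural. Without Condition 3, identical agents may split between distant reports, and the equilibria no longer form the curve that we follow. Without symmetry there is no potential, although Steps 2–5 in the proof of Theorem 1 do not use symmetry. It remains open whether uniqueness of mean-field equilibrium characterizes learnability at scale for asymmetric externalities.

## References

- P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- A. Blanchet and G. Carlier. Optimal transport and Cournot–Nash equilibria. *Mathematics of Operations Research*, 2016.
- W. Brock and S. Durlauf. Discrete choice with social interactions. *Review of Economic Studies*, 2001.
- L. Cohen, Y. Mansour, S. Moran and H. Shao. Learnability gaps of strategic classification. *COLT*, 2024.
- G. Debreu. Economies with a finite set of equilibria. *Econometrica*, 1970.
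- B. C. Eaves and H. Scarf. The solution of systems of piecewise linear equations. *Mathematics of Operations Research*, 1976.
- I. Eilat, B. Finkelshtein, C. Baskin and N. Rosenfeld. Strategic classification with graph neural networks. *ICLR*, 2023.
- H. Federer. *Geometric Measure Theory*. Springer, 1969.
- Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld and A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.
- P. J. Graber. Remarks on potential mean field games. arXiv:2405.15921, 2024.
- M. Granovetter. Threshold models of collective behavior. *American Journal of Sociology*, 1978.
- M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. *ITCS*, 2016.
- S. Hossain, E. Micha, Y. Chen and A. Procaccia. Strategic classification with externalities. arXiv:2410.08032, 2024.
- W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 1997.
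- A. Mahrous and R. Di Pietro. The reflexivity threshold: a phase transition for multi-agent performative prediction. arXiv:2610.29577, 2026.
- R. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 1997.
- K. Menzel. Inference for games with many players. *Review of Economic Studies*, 2016.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- S. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 1992.
- J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 1965.
- R. Sahoo and S. Wager. Policy learning with competing agents. arXiv:2204.01884, 2022.
- R. Sundaram, A. Vullikanti, H. Xu and F. Yao. PAC-learning for strategic classification. *JMLR*, 2023.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

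## A Section 3 Proofs

We use three classical facts. See Federer [1969] for the first two and Kulpa [1997] for the third.

- *Sard's theorem.* Consider a $C^2$ map from a manifold of dimension at most $n+1$ to $\mathbb R^n$. Almost every value is regular, meaning that the derivative is surjective at all its preimages.
- *A consequence of the coarea formula.* If $F:\mathbb R^{n+1}\to\mathbb R^n$ is locally Lipschitz and $\Sigma$ is Lebesgue null, then $\Sigma\cap F^{-1}(h)$ has length zero for almost every $h$.
- *The Poincaré–Miranda theorem.* A continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one.

### Proof of Theorem 1

**Step 1: An open set of incentives with multiple equilibria.** Since $\kappa<0$, there are atoms $(x_j,a_j^\circ,v_j)_{j\le J}$ with weights $p_j>0$ for which $Q<0$. By continuity, we may take each $a_j^\circ$ in the interior of $A$. For $a\in A^J$ and $q\in\mathbb R$, define

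$$P_j(a,q)=q\sum_{j'}p_{j'}G(x_j,a_j,x_{j'},a_{j'})+\frac{1-q}d\sum_lG(x_j,a_j,e_l,e_l).$$

Given incentives $h=(h_j)$, the mean-field equilibria of $\nu_q$ are described by the system

$$h_j-P_j(a,q)\in\mathcal N(a_j)\quad\text{for all }j.\tag{2}$$

By symmetry, $(p_jP_j)_j$ is the gradient in $a$ of

$$\Psi_q(a)=\sum_jp_j\Big[c(x_j,a_j)+\frac{1-q}d\sum_lt(x_j,a_j,e_l,e_l)\Big]+\frac q2\sum_{j,j'}p_jp_{j'}t(x_j,a_j,x_{j'},a_{j'}).$$

Hence every minimizer of $\Psi_q(a)-\sum_jp_j\langle h_j,a_j\rangle$ over $A^J$ solves (2), and a solution always exists.

At $q=0$, the matrix $D_aP$ is block diagonal and uniformly positive definite. This has two consequences. First, there is $q_0>0$ such that $\Psi_q$ is strongly convex for $q\in[0,q_0]$, so (2) has exactly one solution there. Second, for fixed $a$, every principal minor of $D_aP(a,q)$ is a nonzero polynomial in $q$.

The second derivative of $\Psi_1$ at $a^\circ$ in direction $v$ is $Q<0$. Choose $q_1\in(0,1)$ close to $1$ such that this derivative remains negative for $\Psi_{q_1}$ and $D_aP(a^\circ,q_1)$ is invertible. As $a$ ranges over a small neighborhood of $a^\circ$, the vector $h=P(a,q_1)$ ranges over an open set $U$. Each such $a$ solves (2) without being a minimizer. So for every $h\in U$, system (2) has at least two solutions at $q_1$. Also, $\|h_j\|\le\Lambda$ on $U$.

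**Step 2: The equilibria form a curve.** Let $n=Jd$, let $\Pi$ be the projection of $\mathbb R^n$ onto $A^J$, and put
$$F(u,q)=P(\Pi u,q)+u-\Pi u.$$
Solutions of $F(u,q)=h$ correspond bijectively to solutions of (2), through $a=\Pi u$ and $u=a+h-P(a,q)$.

The hyperplanes on which a coordinate of $u$ equals $0$ or $1$ divide $\mathbb R^n$ into finitely many relatively open faces. Call those of dimension $n$ *cells* and those of dimension $n-1$ *facets*. Over the closure of a cell, $F$ agrees with a $C^2$ map defined on a neighborhood. Within a cell, $\det D_uF$ is the principal minor of $D_aP$ indexed by the coordinates of $u$ lying in $(0,1)$, or $1$ if there are none. By Step 1 and Fubini's theorem, the set $\Sigma$ of points $(u,q)$ with $u$ in a cell and $\det D_uF=0$ is null.

By Sard's theorem and the coarea formula, we can fix $h\in U$ such that:

- $h$ is a regular value of $F$ restricted to $S\times\mathbb R$, for every face $S$;
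- $\Sigma\cap F^{-1}(h)$ has length zero.

Let $\Gamma=\{(u,q):F(u,q)=h,\ 0\le q\le1\}$, and call $q$ the *level* of a point. The set $\Gamma$ is compact because $F-u$ is bounded for $q\in[0,1]$. By regularity and a dimension count, it meets only cells and facets.

Near each point of $\Gamma$, there is a coordinate $\tau$ of $(u,q)$, shifted to vanish at that point, such that $(F,\tau)$ is bi-Lipschitz onto an open set. In a cell, this is the inverse function theorem. On a facet, let $\tau$ be the coordinate that defines the facet. Regularity on the facet makes the derivative of $(F,\tau)$ invertible from either side. Each side is therefore mapped diffeomorphically onto a half-neighborhood. The two halves have opposite signs of $\tau$, and the two maps agree on the facet, so they combine into a bi-Lipschitz map.

We obtain *charts* $(w,\tau)\mapsto(u(w,\tau),q(w,\tau))$, defined on boxes around the origin, on which $F=h+w$. Within a chart, $\Gamma$ is the arc $w=0$. This arc is $C^1$ on each of the sides $\tau\ge0$ and $\tau\le0$, and lies in cells for small $\tau\neq0$.

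The level is not constant on any subarc. Otherwise, a piece of positive length would have a nonzero tangent of the form $(\dot u,0)$, and would lie in $\Sigma$.

**Step 3: A jump.** We claim that there are a point $\gamma^*\in\Gamma$ at a level $\sigma\in(0,1)$, a signed coordinate $\lambda$ of $a=\Pi u$, and numbers $\eta,\Delta>0$ such that:

- **(J1)** $\gamma^*$ is a limit of points of $\Gamma$ with level above $\sigma$;
- **(J2)** $\lambda\le\lambda(\gamma^*)-3\Delta$ at every point of $\Gamma$ with level in $(\sigma-\eta,\sigma)$.

Let $s\in[q_0,q_1]$ be the infimum of the levels that carry more than one point. Each level below $s$ carries exactly one point, and by compactness this point varies continuously with the level. Call this path the *main branch*, and let $\gamma_0$ be one of its limit points as $q\uparrow s$.

Write $q(\tau)$ for the level along the arc through $\gamma_0$. Reversing the orientation if necessary, there are $\tau_1<0$ arbitrarily close to $0$ with $q(\tau_1)<s$. The subarc $[\tau_1,0]$ attains every level in $[q(\tau_1),s)$, so it contains the main branch at those levels. Hence the main branch converges to $\gamma_0$ and, being connected, covers $[\tau_1,0)$. By uniqueness below $s$, we have $q(\tau)\ge s$ for small $\tau>0$.

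*Case 1: level $s$ contains a point $\gamma^*\ne\gamma_0$.* Take $\sigma=s$. All points with level just below $s$ are close to $\gamma_0$, so all points near $\gamma^*$ have level at least $s$. The level is not locally constant, which gives (J1). Since $u$ is determined by $a$ and $q$, the points $\gamma^*$ and $\gamma_0$ have different values of $a$. Choose $\lambda$ with $\lambda(\gamma^*)>\lambda(\gamma_0)$. Then (J2) follows from convergence of the main branch.

*Case 2: $\gamma_0$ is the only point at level $s$.* By compactness, all points with level near $s$ lie on the arc through $\gamma_0$, close to $\gamma_0$. Those with level above $s$ have $\tau>0$. By the definition of $s$, there are levels arbitrarily close to $s$ from above that carry two points. Rolle's theorem then gives $\dot q(0+)=0$.

It follows that $\dot a(0+)\ne0$. Otherwise, differentiating $P(a,q)+u-a=h$ would also give $\dot u(0+)=0$, which is impossible because $\tau$ is a coordinate of $(u,q)$. So for some $\tau_2>0$, a signed coordinate $\lambda$ of $a$ is strictly increasing on $[0,\tau_2]$, and $s<q(\tau)<1$ on $(0,\tau_2]$.

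Choose a level $\sigma_1\in(s,q(\tau_2))$ that carries two points. Take it so close to $s$ that every point of $\Gamma$ with level in $(s,\sigma_1]$ lies on the subarc $(0,\tau_2)$. For $\sigma\in[s,\sigma_1]$, define
$$\bar\tau(\sigma)=\max\{\tau\in[0,\tau_2]:q(\tau)\le\sigma\}.$$
This function is nondecreasing and right-continuous, with $\bar\tau(s)=0$ and $q(\bar\tau(\sigma))=\sigma$.

If $\bar\tau$ were continuous, it would map onto $[0,\bar\tau(\sigma_1)]$, and $q$ would be injective on that interval. But both points at level $\sigma_1$ lie there. Hence $\bar\tau(\sigma-)<\bar\tau(\sigma)$ for some $\sigma\in(s,\sigma_1]$. Let $\gamma^*$ be the point with $\tau=\bar\tau(\sigma)$. The points just after it have higher levels, which gives (J1). Every point with level in $(s,\sigma)$ has $\tau\le\bar\tau(\sigma-)$, which gives (J2).

This proves the claim. Renumber the groups and coordinates so that $\lambda=\varsigma\langle e_1,a_1\rangle$, and set $\lambda_0=\lambda(\gamma^*)-2\Delta$.

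**Step 4: Stability of the jump.** There are $C_1,\zeta_0>0$ such that the following hold whenever $0<\zeta\le\zeta_0$ and $|\bar q-\sigma|\le\zeta_0$.

- **(S1)** If $\|F(u,\bar q)-h\|\le\zeta$, then $(u,\bar q)$ is within $C_1\zeta$ of $\Gamma$.
- **(S2)** Suppose $\bar q\ge\sigma+C_1\zeta$, and $\tilde F:\mathbb R^n\to\mathbb R^n$ is continuous with $\sup_u\|\tilde F(u)-F(u,\bar q)\|\le\zeta$. Then $\tilde F(u)=h$ has a solution with $\lambda\ge\lambda(\gamma^*)-\Delta$.

For (S1), cover the points of $\Gamma$ at level $\sigma$ by finitely many open charts. By compactness, these charts contain all the approximate solutions in question once $\zeta_0$ is small. Within a chart, replacing $(w,\tau)$ by $(0,\tau)$ moves the point by $O(\|w\|)=O(\zeta)$.

For (S2), use the chart at $\gamma^*$. By (J1), after reversing the orientation if necessary, there is $\tau_3>0$ such that $q(0,\tau_3)>\sigma$ and $\lambda\ge\lambda(\gamma^*)-\Delta/2$ on the subarc $[0,\tau_3]$. On the box $[-\zeta,\zeta]^n\times[0,\tau_3]$, consider the map
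$$(w,\tau)\longmapsto\Big(w+\tilde F(u(w,\tau))-F(u(w,\tau),\bar q),\ \ q(w,\tau)-\bar q\Big).$$
Its first $n$ components have the signs required by the Poincaré–Miranda theorem. Its last component is nonpositive at $\tau=0$ if $C_1$ is large, because $q(w,0)\le\sigma+O(\zeta)$. That component is positive at $\tau=\tau_3$ if $\zeta_0$ is small.

The map therefore has a zero. At this zero, $q(w,\tau)=\bar q$, so $F(u,\bar q)=h+w$ and $\tilde F(u)=h$. Moreover, $\lambda\ge\lambda(\gamma^*)-\Delta/2-O(\zeta)$. This proves (S2).

**Step 5: Finite cohorts.** Draw $k$ agents from $\nu_{\bar q}$. Let $f$ be the vector of probabilities of the $J$ groups and $d$ anchors, and let $\hat f$ be the vector of empirical frequencies. We have $\mathbb E\|\hat f-f\|_1\le\sqrt{(J+d)/k}$. So with probability at least $1-\theta$,
$$\|\hat f-f\|_1\le\theta^{-1}\sqrt{(J+d)/k}.$$
We work on this event, on which every group is present when $k$ is large and $\bar q$ is near $\sigma$. Set $\zeta=C_2/\sqrt k$, where $C_2$ is sufficiently large in terms of $\theta,J,d,\Lambda,m$. Then set $M=C_1C_2+1$.

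For (i), let $\bar q=\sigma-M/\sqrt k$ and take any PNE, with empirical distribution $\pi$. Put
$$\bar a_j=\mathrm{BR}_\pi(x_j,h_j),\qquad u_j=\bar a_j+h_j-G_\pi(x_j,\bar a_j).$$
Then $\Pi u=\bar a$. By Lemma 1(i),
$$\|F_j(u,\bar q)-h_j\|=\|P_j(\bar a,\bar q)-G_\pi(x_j,\bar a_j)\|\le\Lambda\|\hat f-f\|_1+\frac{2\Lambda^2}{mk}.$$
Thus $\|F(u,\bar q)-h\|\le\zeta$, and by (S1) some point of $\Gamma$ lies within $C_1\zeta$ of $(u,\bar q)$. For large $k$, its level is in $(\sigma-\eta,\sigma)$. By (J2) and Lemma 1(i), every report from group 1 satisfies
$$\varsigma\langle e_1,a\rangle\le\lambda(\gamma^*)-3\Delta+o(1)\le\lambda_0.$$

For (ii), let $\bar q=\sigma+M/\sqrt k$. Suppose that every member of each group $j$ reports $a_j$, and that each anchor $l$ reports $e_l$. Let $\tilde P_j(a)$ be the average in (1) for a member of group $j$, and put $\tilde F(u)=\tilde P(\Pi u)+u-\Pi u$. Then
$$\|\tilde P_j(a)-P_j(a,\bar q)\|\le\Lambda\|\hat f-f\|_1+2\Lambda/k,$$
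so (S2) applies. It gives a profile that satisfies (1) exactly and is therefore a PNE. In this profile, $\varsigma\langle e_1,a_1\rangle\ge\lambda(\gamma^*)-\Delta=\lambda_0+\Delta$. ∎

## B Section 4 Proofs

We use the following two-point bound. Suppose no classifier in $\Omega$ is $\varepsilon$-optimal for both $\mathcal D$ and $\mathcal D'$. A successful learner with $N$ samples then forces $\mathrm{TV}(\mathcal D^N,\mathcal D'^N)\ge1/3$. By subadditivity of total variation and Pinsker's inequality,

$$N(\Omega,k,\varepsilon)\ge\max\Big\{\frac1{3\,\mathrm{TV}(\mathcal D,\mathcal D')},\ \frac2{9\,\mathrm{KL}(\mathcal D\,\|\,\mathcal D')}\Big\}.\tag{3}$$

### Proof of Theorem 2

Fix $\omega$. By Lemmas 1 and 2, $(\mathcal D,\omega)$ has a unique mean-field equilibrium $\pi$. Call its loss $R_\infty(\omega)$. For a random cohort $Z$ of any size $n\ge2$, set $a_i^*=\mathrm{BR}_\pi(x_i,h_i)$ and
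$$\xi_i=\frac1{n-1}\sum_{j\ne i}G(x_i,a_i^*,x_j,a_j^*)-G_\pi(x_i,a_i^*).$$
Write $\|\cdot\|_n$ for the root mean square norm over the agents.

Let $a$ be any PNE, and apply Lemma 2 to a uniformly random agent of the cohort. The profile $a$ meets the hypothesis with incentives within $2\Lambda/n$ of $h_i$. The profile $a^*$ meets it with incentives within $2\Lambda/n$ of $h_i+\xi_i$. The Cauchy–Schwarz inequality gives

$$\kappa\|a-a^*\|_n\le\|\xi\|_n+4\Lambda/n.\tag{4}$$

Given $z_i$, the vector $\xi_i$ is an average of $n-1$ independent centered vectors of norm at most $2\Lambda$. For such an average, Pinelis [1994] gives
$$\mathbb P(\|\xi_i\|\ge s)\le2\exp\big(-(n-1)s^2/(8\Lambda^2)\big).$$
Integrating yields $\mathbb E\exp\big((n-1)\|\xi_i\|^2/(16\Lambda^2)\big)\le3$. By Jensen's inequality, the same bound holds with $\|\xi\|_n$ in place of $\|\xi_i\|$.

The loss is bounded and Lipschitz on $[-r\sqrt d,r\sqrt d]$. The losses at the reports $a_i^*$ are independent with mean $R_\infty(\omega)$. Combining (4) with the inequalities of Markov and Hoeffding, we get

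$$|L(\omega,Z)-R_\infty(\omega)|=O\big(\sqrt{\log(2/\delta)/n}\big)\quad\text{with probability at least }1-\delta.\tag{5}$$

Integrating (5) with $n=k$ gives $|R_k(\omega,\mathcal D)-R_\infty(\omega)|=O(1/\sqrt k)$.

If $a$ and $a'$ are PNE of the same cohort under $\omega$ and $\omega'$, Lemma 2 similarly gives $\kappa\|a-a'\|_n\le\|\omega-\omega'\|+4\Lambda/n$. Hence
$$|L(\omega,Z)-L(\omega',Z)|=O(\|\omega-\omega'\|+1/n),$$
and the same bound holds for $R_n$. Take a net of $\Omega$ whose radius is a small constant times $\varepsilon$. The logarithm of its size is $O(\min\{\log|\Omega|,d\log(1/\varepsilon)\})$. Applying (5) with $n=N$ and a union bound over the net completes the proof. ∎

### Proof of Theorem 3

For the upper bound in (a), divide the sample into $O(\log(2|\Omega|)/\varepsilon^2)$ cohorts of size $k$ and minimize their average loss. Hoeffding's inequality and a union bound give the claim. We now prove the lower bounds.

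**The distributions.** Apply Theorem 1 with $\theta=\Delta/8$. Put $q^\pm=\sigma\pm M/\sqrt k$ and $\chi=(1-\sigma)/(4d)$. For $q\in[q^-,q^+]$ and an offset $o\in[-2\chi,2\chi]^d$, obtain $\mathcal D_{q,o}$ by labeling $\nu_q$ as follows.

- In group 1, the label has mean $-\varsigma\chi$.
- In the other groups, it has mean zero.
- Anchor $l$ with label $y$ has total probability $(1-q)/(2d)+yo_l/2$.

Gains and prices are specified below, and do not depend on $q$ or $o$. For large $k$, the probabilities of the atoms are affine in $q$ and bounded away from zero. Bounding KL divergence by $\chi^2$ divergence gives

$$\mathrm{KL}(\mathcal D_{q,o}\,\|\,\mathcal D_{q',o})=O\big((q-q')^2\big),\qquad\mathrm{TV}(\mathcal D_{q,o},\mathcal D_{q',o})\le|q-q'|.\tag{6}$$

Taking equilibria at the incentives of Theorem 1, define
$$H_{q,o}(w)=\mathbb E\max_{a\in\mathrm{NE}}\Big\langle w,-\frac1k\sum_iy_ia_i\Big\rangle.$$
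This is a finite sublinear function of $w$. Anchors have fixed reports and labels do not affect equilibria, so $H_{q,o}(w)=H_{q,0}(w)-\langle w,o\rangle$.

In any PNE, the members of group $j$ report within $O(1/k)$ of a common point $\bar a_j$, by Lemma 1(i). Under $\mathcal D_{q,0}$, the sum of the labels in group 1, divided by $k$, converges in $L^1$ to $-\varsigma\chi\sigma p_1$. For every other group and every anchor, the corresponding limit is zero. Uniformly over unit vectors $w$ and $q\in[q^-,q^+]$, it follows that
$$H_{q,0}(w)-\chi\sigma p_1\,\mathbb E\max_{a\in\mathrm{NE}}\varsigma\langle w,\bar a_1\rangle\longrightarrow0.$$
For $w=e_1$, Theorem 1 shows that this expectation rises between $q^-$ and $q^+$ by at least $(1-2\theta)\Delta-2\theta\ge\Delta/2$, up to a vanishing error. Set $\Delta_0=\chi\sigma p_1\Delta/3$. For all large $k$,

$$|H_{q,0}(\pm e_l)|\le\chi\ \text{ for all }l,\qquad H_{q^+,0}(e_1)-H_{q^-,0}(e_1)\ge\Delta_0.\tag{7}$$

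Let $\mathrm{rem}(\rho)=\sup_{|s|\le\rho\sqrt d}\big(\ell(s)-\ell(0)+\vartheta s\big)$, so that $\mathrm{rem}(\rho)/\rho\to0$ as $\rho\to0$. Whenever $\omega$ induces the incentives of Theorem 1, convexity of $\ell$ gives

$$0\le R_k(\omega,\mathcal D_{q,o})-\ell(0)-\vartheta H_{q,o}(\omega)\le\mathrm{rem}(\|\omega\|).\tag{8}$$

**Parts (a) and (b).** Let $\omega_0=\rho e_1$ for a small constant $\rho\in(0,r]$. Given any gain function, assign the prices $b=g(x)\omega_0-h$. These lie in $[-B,B]^d$ and make (8) valid at $\omega_0$.

Put $\varphi(q)=R_k(\omega_0,\mathcal D_{q,0})-\ell(0)$ and $\Gamma_0=(\ell(-\rho)-\ell(\rho))/2$. By (7) and (8), we can fix $\rho$ so small that
$$|\varphi(q)|\le\tfrac32\vartheta\rho\chi,\qquad\varphi(q^+)-\varphi(q^-)\ge\tfrac12\vartheta\rho\Delta_0,\qquad\Gamma_0\ge\tfrac34\vartheta\rho.$$
The middle inequality and (6) prove (b).

Divide $[q^-,q^+]$ into $T$ equal intervals. One of them, $[q,q']$, satisfies $\varphi(q')-\varphi(q)\ge\vartheta\rho\Delta_0/(2T)$. An offset $o=o_1e_1$ lowers the risk of $\omega_0$ by exactly $o_1\Gamma_0$. Choose
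$$o_1=\frac{\varphi(q)+\varphi(q')}{2\Gamma_0},$$
which satisfies $|o_1|\le2\chi$.

The zero classifier always has risk $\ell(0)$. So $\omega_0$ is better than it by at least $\vartheta\rho\Delta_0/(4T)$ under $\mathcal D_{q,o}$, and worse by at least that amount under $\mathcal D_{q',o}$. Take $T=\lfloor\vartheta\rho\Delta_0/(8\varepsilon)\rfloor$, which is at least $1$ for small $\varepsilon_0$. By (6), the KL divergence between the two distributions is $O(1/(kT^2))=O(\varepsilon^2/k)$. Now (3) proves (a).

**Part (c).** Assign $g=0$ and $b=-h$, so that (8) holds for every $\omega$. By sublinearity and (7), $H_{q,0}$ is the support function of a nonempty compact convex set $K_q\subseteq[-\chi,\chi]^d$.

Again divide $[q^-,q^+]$ into $T$ equal intervals. By (7), one of them, $[q,q']$, has a point $v'\in K_{q'}$ at distance at least $\Delta_0/T$ from $K_q$. Let $v$ be the projection of $v'$ onto $K_q$. Put $o=(v+v')/2$ and $e=(v'-v)/\|v'-v\|$. For every $w$,
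$$H_{q,o}(w)+H_{q',o}(w)\ge\langle w,v-o\rangle+\langle w,v'-o\rangle=0,$$
while
$$H_{q,o}(e)=\langle e,v-o\rangle\le-\frac{\Delta_0}{2T}.$$

By (8), the risks of any classifier under $\mathcal D_{q,o}$ and $\mathcal D_{q',o}$ sum to at least $2\ell(0)$. Compare it with $\rho e$ under the first distribution and with $0$ under the second. For every $\rho\le r$, its two excess risks sum to at least
$$\frac{\vartheta\rho\Delta_0}{2T}-\mathrm{rem}(\rho).$$
For $T=1$ and small $\rho$, this is a positive constant. Then (3) and (6) give $N(\mathbb B,k,\varepsilon)\ge c_0k$ for small $\varepsilon_0$.

For the hinge loss, $\mathrm{rem}(\rho)=0$ at $\rho=\min\{r,1/\sqrt d\}$. Taking $T=\lfloor\vartheta\rho\Delta_0/(8\varepsilon)\rfloor$ gives the bound $c_0k/\varepsilon^2$. ∎

### Proof of Theorem 4

**(a) implies (b).** Given two equilibria $\pi^0,\pi^1$ of $\nu$, draw $(x,h)\sim\nu$ and let $a^j=\mathrm{BR}_{\pi^j}(x,h)$. Lemma 2 gives $\psi'(1)\le\psi'(0)$. Strict convexity forces $a^0=a^1$ almost surely.

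**(b) implies (c) and (d).** Let $R_\infty(\omega,\mathcal D)$ be the loss of the unique equilibrium. Let $W$ be the 1-Wasserstein distance on the compact type space, and let $\hat{\mathcal D}_Z$ be the empirical distribution of $Z$. For every $\varepsilon>0$ there is $\delta>0$ such that, for all $\mathcal D$ and $Z$,
$$|Z|\ge1/\delta\ \text{ and }\ W(\hat{\mathcal D}_Z,\mathcal D)\le\delta\quad\Longrightarrow\quad\sup_{\omega\in\mathbb B}|L(\omega,Z)-R_\infty(\omega,\mathcal D)|\le\varepsilon.$$
Otherwise, a sequence of counterexamples with $\delta\to0$ would have a subsequence along which $(\omega,\mathcal D)$ converges. By Lemma 1 and uniqueness, both terms in the difference would tend to the same limit.

On a compact space, $W(\hat{\mathcal D}_Z,\mathcal D)\to0$ in probability for i.i.d. samples, uniformly in $\mathcal D$. So for large $N$ and $k$, the risk $R_k(\cdot,\mathcal D)$ is uniformly close to $R_\infty(\cdot,\mathcal D)$, and with high probability so is $L(\cdot,Z)$ for $Z\sim\mathcal D^N$. Approximately minimizing $L(\cdot,Z)$ over $\Omega$ proves (c).

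If $\mathrm{TV}(\mathcal D,\mathcal D')$ is small, a large cohort from $\mathcal D'$ is also close to $\mathcal D$ in $W$ with high probability. This proves (d).

**If (a) fails, then (c) and (d) fail.** For $\kappa<0$, this is Theorem 3. Assume $\kappa\ge0$, so that $\Psi$ is convex but not strictly convex.

There is then a triple $(x,a^0,a^1)$ with $\mathbb P(a^0\ne a^1)>0$ for which $\psi$ is affine. Put $h=G_{\pi^{1/2}}(x,a^{1/2})$, in the notation of the proof of Lemma 2, and let $\nu$ be the law of $(x,h)$. The convex functional $a\mapsto\Psi(x,a)-\mathbb E\langle h,a\rangle$ has zero derivative at $a^{1/2}$ and is constant along the segment. Thus $a^0$ and $a^1$ both minimize it. Their first-order conditions give $a^j=\mathrm{BR}_{\pi^j}(x,h)$, so they are distinct equilibria of $\nu$.

After exchanging $a^0$ and $a^1$ if necessary, there is a coordinate $l$ for which the continuous function
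$$w(x,h)=\max\big\{0,\langle e_l,\mathrm{BR}_{\pi^1}(x,h)-\mathrm{BR}_{\pi^0}(x,h)\rangle\big\}\in[0,1]$$
is not $\nu$-almost surely zero. Let $\mu_-$ and $\mu_+$ be the minimum and maximum of $\mathbb E[w\,a_l]$ over the equilibria of $\nu$. These exist by Lemma 1, and $0\le\mu_-<\mu_+$.

*Claim.* Let $\eta$ be a random number independent of $(x,h)$, with $|\eta|\le2\rho$ and $\mathbb E\eta\ne0$. Write $w=w(x,h)$, and let $\tilde a$ be the report in any equilibrium $\pi$ of the population $(x,h+\eta we_l)$. As $\rho\to0$, uniformly over $\eta$ and $\pi$,
$$\mathbb E[w\,\tilde a_l]\to\mu_+\ \text{ if }\eta\ge0,\qquad\mathbb E[w\,\tilde a_l]\to\mu_-\ \text{ if }\eta\le0.$$

To prove the claim, note that all limit points lie in $[\mu_-,\mu_+]$, by Lemma 1 and continuity of $w$. Lemma 2 gives $\mathbb E[\eta w(\tilde a_l-a_l)]\ge0$ for every equilibrium $a$ of $\nu$. The report $\tilde a$ is within $2\rho/m$ of $\mathrm{BR}_\pi(x,h)$, which is independent of $\eta$. If $\eta\ge0$, making this replacement and dividing by $\mathbb E\eta$ gives $\mathbb E[w\,\tilde a_l]\ge\mu_+-4\rho/m$. The case $\eta\le0$ is symmetric.

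Now put $\bar\mu=(\mu_-+\mu_+)/2$. For small $\rho\le\min\{r,1\}$, define
$$\omega_1=-\rho e_l,\qquad\omega_2=-\rho\frac{\bar\mu}{\mu_+}e_l,\qquad\rho'=\rho\Big(1-\frac{\bar\mu}{\mu_+}\Big)>0.$$
For $0<s<\rho'$, define $\mathcal D_s^\pm$ as follows. Draw $(x,h)\sim\nu$, a label with conditional mean $w$, and an independent $\xi\sim\mathrm{Bernoulli}(s)$. Assign the gain $g=w$ and the price
$$b=w\omega_1-h\mp s\xi we_l\in[-B,B]^d.$$
The two constructions agree when $\xi=0$, so $\mathrm{TV}(\mathcal D_s^+,\mathcal D_s^-)\le s$.

The incentives have the form in the claim, with $\eta=\pm s\xi$ at $\omega_1$ and $\eta=\rho'\pm s\xi>0$ at $\omega_2$. Expanding $\ell$ at zero, every mean-field equilibrium under $\mathcal D_s^\pm$ has loss
$$\ell(0)+\vartheta\rho\mu_\pm+o(\rho)\ \text{ at }\omega_1,\qquad\ell(0)+\vartheta\rho\bar\mu+o(\rho)\ \text{ at }\omega_2,$$
uniformly in $s$.

Fix a small $\rho$. By Lemma 1(iii) and bounded convergence, there is $\varepsilon>0$, independent of $s$, such that the following holds for each $s$ and all large $k$. The classifier $\omega_1$ beats $\omega_2$ by more than $\varepsilon$ under $\mathcal D_s^-$, and loses to it by more than $\varepsilon$ under $\mathcal D_s^+$. Its own risks under the two distributions also differ by more than $\varepsilon$.

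Since $s$ is arbitrarily small, the game is not robust. By (3), $\liminf_kN(\{\omega_1,\omega_2\},k,\varepsilon)\ge1/(3s)$ for every small $s$. This sample complexity therefore tends to infinity. ∎

## C Section 5 Proofs

Conditions 1 and 2 are immediate in all three models. Recall that $Q$ is the second derivative of $\Psi$ in the direction $v$, and normalize $\mathbb E\|v\|^2=1$.

**Proof of Proposition 1.** The externality is convex in $a$, so Condition 3 holds with $m=2\alpha$. We have
$$\Psi=\alpha\,\mathbb E\|u\|^2+\frac\beta2\sum_l(\mathbb Eu_l^2)^2.$$
Each summand is the square of a nonnegative convex functional, so $Q\ge2\alpha$. Equality holds at $u=0$. ∎

**Proof of Proposition 2.** The function $\phi(s)=e^{-s^2}$ satisfies $\phi''\ge\phi''(0)=-2$. This gives Condition 3 with $m=2(\alpha-\beta)$, and
$$Q=2\alpha+\frac\beta2\sum_l\mathbb E\big[\phi''(a_l-a_l')(v_l-v_l')^2\big]\ge2\alpha-2\beta\sum_l\mathrm{Var}(v_l)\ge2(\alpha-\beta).$$
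Equality holds when $a$ is constant and $\mathbb Ev=0$. ∎

**Proof of Proposition 3.** Condition 3 holds with $m=2\alpha$, and $\Psi=\alpha\,\mathbb E\|u\|^2+\beta\,\mathbb E[u_1^2]\,\mathbb E[u_2^2]$. Let $U_l\le1$ and $V_l$ be the $L^2$ norms of $u_l$ and $v_l$. By the Cauchy–Schwarz and AM–GM inequalities,
$$\begin{aligned}Q&=2\alpha+2\beta(V_1^2U_2^2+V_2^2U_1^2)+8\beta\,\mathbb E[u_1v_1]\,\mathbb E[u_2v_2]\\&\ge2\alpha-4\beta U_1U_2V_1V_2\ \ge\ 2(\alpha-\beta).\end{aligned}$$
Equality holds at $x=(0,0)$, $a=(1,1)$ and $v=(1,-1)/\sqrt2$. ∎
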